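# Optimal approximation of distributed delays by stable systems with pointwise delays in feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely the distributed delay with kernel $e^{\lambda t}$ on $[0,\vartheta]$, $\lambda>0$, can be approximated in the $\mathscr L_1$ norm by a stable retarded system with $n$ integrators. The pointwise delays of this system are multiples of a step $h=\vartheta/N\le 1/\lambda$. Their number and their gains are free, and they may act in feedback. Without delayed feedback, the error is at least of order $h^n$. With it, and for fixed $\lambda$ and $\vartheta$, the optimal error is of order $h$ for one integrator, is $\exp(-(\pi^2+o(1))/(\lambda h))$ for two as $h\to0$, and is $\exp(-\Theta(n^2/(\lambda h)))$ for all $n\ge2$, up to constant factors. The constant $\pi^2$ comes from the elliptic modular function. We also show that the largest multiple $\vartheta$ of $h$ for which $e^{-\vartheta s}/(s-\lambda)$ can be stabilized by a first-order compensator with such delays is $(\pi^2+o(1))/(\lambda^2h)$ as $\lambda h\to0$.

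## 1. Introduction

Predictor-based control of an input delay [2] relies on the operator

$$y(t)=\int_0^\vartheta e^{\lambda\tau}u(t-\tau)\,d\tau ,\tag{1}$$

called an elementary distributed delay. We write $\theta_\lambda$ for its kernel. The equation $\dot y=\lambda y+u-e^{\lambda\vartheta}u(t-\vartheta)$ realizes (1) with one integrator and one pointwise delay. For $\lambda>0$ this realization is unstable, so an approximation is used in its place.

A quadrature of (1) can destabilize the closed loop [3]. Mirkin [4] and Mondié and Michiels [5] removed this defect with a low-pass filter. Other implementations by pointwise delays were given in [6], and rational ones in [7]. Lu, Di Loreto, Eberard and Simon [1] posed the problem in the norm of the convolution algebra. They obtained convergent approximations by lumped systems, by distributed delays with stable exponents, and by filtered sums of pointwise delays.

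In each of these three classes the denominator of the transfer function is a polynomial in $s$, so no delay lies in a loop around an integrator. Such loops do occur in sequential sub-predictors [8, 9], where longer delays are handled by adding integrators. We have found no study of what they achieve in the approximation of (1) at a fixed order. This suggests the following question. Given $n$ integrators and a delay line with taps at the multiples of $h$, what is the smallest error of a stable interconnection?

The answer changes abruptly between $n=1$ and $n=2$. With one integrator, delayed feedback does not improve the order of the error. With two, it lowers the error from a power of $h$ to $\exp(-(\pi^2+o(1))/(\lambda h))$, and this exponent is optimal. For larger $n$ the optimal exponent grows like $n^2$. The same tools determine how long an input delay can be stabilized by a compensator of given order and step.

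The link with function theory is that $s+b(e^{-s})$ has no zero in the open right half-plane exactly when $ze^{-b(z)}$ omits the value $1$ in the unit disc. Functions of this kind are classically governed by the modular function [13], and omitted-value theorems have served in simultaneous stabilization [10, 11]. For higher orders we use Harnack's inequality, in the spirit of the method of Eremenko and Sodin as made quantitative by Cherry and Eremenko [12]. Their Schottky theorem covers any $2n+1$ omitted hyperplanes in general position, with constants that grow faster than exponentially in $n$. Our hyperplanes form a special infinite family, for which we prove a bound of order $n^2$.

Section 2 defines the approximants and states the main theorem. Section 3 proves the lower bounds. Section 4 gives the constructions and the extension to general distributed delays. Section 5 treats stabilization.

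## 2. Convolution operators and pointwise delays

### 2.1. The class of approximants

As in [1], $\mathscr A$ is the convolution Banach algebra of integrable functions and summable combinations of Dirac masses on $\mathbb R_+$, and a hat denotes the Laplace transform. On functions, the norm $\|\cdot\|$ of $\mathscr A$ is the $\mathscr L_1$ norm. We have $|\hat f(s)|\le\|f\|$ for $\operatorname{Re}s\ge0$.

**Definition 1.** Let $h>0$. A polynomial $Q\in\mathbb C[s,z]$ is *stable of order $n$* if it is monic of degree $n$ in $s$ and $Q(s,e^{-hs})\ne0$ for $\operatorname{Re}s\ge0$. The class $\mathscr R_n(h)$ consists of the kernels $g$ with

$$\hat g(s)=\frac{P(s,e^{-hs})}{Q(s,e^{-hs})},\tag{2}$$

where $Q$ is stable of order $n$, $P\in\mathbb C[s,z]$ and $\deg_sP<n$. We set
$$E_n(f,h)=\inf_{g\in\mathscr R_n(h)}\|f-g\|.$$

These kernels are the impulse responses of the exponentially stable systems
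$$\dot x(t)=\sum_k\big(A_kx(t-kh)+B_ku(t-kh)\big),\qquad y(t)=\sum_kC_kx(t-kh),$$
with $x\in\mathbb C^n$ and finite sums. Multiplying $P$ and $Q$ by $s+1$ shows that $\mathscr R_n(h)\subset\mathscr R_{n+1}(h)$. The next lemma lets us work with infinitely many taps.

**Lemma 1.** *Let $P,Q$ be as in Definition 1, except that their coefficients are holomorphic functions of $z$ in a disc of radius greater than $1$ centred at $0$. Truncate their Taylor series in $z$. Then all long enough truncations of $Q$ are stable, and the corresponding kernels (2) converge to $g$ in $\mathscr A$.*

**Proof.** The function $Q(s,e^{-hs})/(s+1)^n$ lies in $1+\hat{\mathscr L}_1$ and has no zero in $\operatorname{Re}s\ge0$. By the Paley–Wiener theorem [14] it is a unit of $\hat{\mathscr A}$. After division by $(s+1)^n$, the truncations of $P$ and $Q$ converge in norm. The units form an open set on which inversion is continuous. ∎

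### 2.2. Main result

Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 1.** *Let $\lambda>0$ and $\vartheta=Nh$, where $N\ge1$ is an integer and $\lambda h\le1$. Write $E_n=E_n(\theta_\lambda,h)$.*

1. *For one integrator,*
$$\frac{\lambda h}{25}\|\theta_\lambda\|\le E_1\le\frac{\lambda h}{4}\|\theta_\lambda\|.$$
2. *For fixed $\lambda$ and $\vartheta$, as $N\to\infty$,*
$$E_2=\exp\Big(-\frac{\pi^2+o(1)}{\lambda h}\Big).$$
3. *For every $n\ge2$,*
$$\vartheta\exp\Big(-\frac{Cn^2}{\lambda h}\Big)\le E_n\le C\|\theta_\lambda\|\exp\Big(-\frac{cn^2}{\lambda h}\Big).$$
4. *If $g\in\mathscr R_n(h)$ has a denominator $Q$ independent of $z$, then $\|\theta_\lambda-g\|\ge\vartheta\,(\lambda h/(15n))^n$.*

*The upper bounds also hold when $P$ and $Q$ are required to have real coefficients.*

In the proofs we take $h$ as the unit of time, which divides all kernel norms by $h$. Thus $h=1$, $\vartheta=N$, and $\lambda$ becomes $\mu=\lambda h$. We abbreviate $Q[s]=Q(s,e^{-s})$, and $z$ stands for $e^{-s}$ when the two appear together in a function of $s$. In particular
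$$\hat\theta_\mu(s)=\frac{1-(e^\mu z)^N}{s-\mu}.$$

### 2.3. The modular function

Let $\Lambda$ be the modular function, written in terms of the nome $p$, $|p|<1$. It satisfies

$$1-\Lambda(p)=\prod_{k\ge1}\Big(\frac{1-p^{2k-1}}{1+p^{2k-1}}\Big)^8,\qquad \Lambda(e^{-\sigma})+\Lambda(e^{-\pi^2/\sigma})=1\quad(\operatorname{Re}\sigma>0).\tag{3}$$

It omits the value $1$, and its only zero is a simple one at $p=0$. We use the classical subordination theorem [13, Ch. VI]: if $\phi$ is holomorphic in the unit disc, omits $1$ and vanishes exactly at $0$, then $\phi(z)=\Lambda(p(z))$ with $|p(z)|\le|z|$.

**Lemma 2.** *If $b$ is holomorphic in the unit disc and $s+b(e^{-s})\neq0$ for $\operatorname{Re}s>0$, then*
$$|s+b(e^{-s})|\ge\tfrac12e^{-\pi^2/\operatorname{Re}s}.$$

**Proof.** Replacing $s$ by $s+2\pi ik$ shows that $s+b(e^{-s})\notin2\pi i\mathbb Z$. Hence $\phi(z)=ze^{-b(z)}=e^{-(s+b)}$ omits $1$. With $x=\operatorname{Re}s$, subordination and (3) give
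$$|1-\phi(z)|\ge1-\Lambda(e^{-x})=\Lambda(e^{-\pi^2/x})\ge e^{-\pi^2/x}.$$
The last step uses $1-\Lambda(p)\le1-p$ for $0<p<1$. Finally, $|1-e^{-w}|\le2|w|$ for $|w|\le1$. ∎

## 3. Limits of approximation

### 3.1. A Schottky-type estimate for stable quasipolynomials

Let $Q$ be stable of order $n$. For $\operatorname{Re}s\ge0$, let $w_1,\dots,w_n$ be the roots of $w\mapsto Q(s+w,e^{-s})$. Define

$$M(s)=\sum_j\ln\max(n,|w_j|),\qquad D(s)=M(s)-\ln|Q[s]|=\sum_j\ln^+\frac n{|w_j|}.$$

Thus $D$ measures how small $Q[s]$ is compared with nearby values of the polynomial obtained by freezing $z$. Jensen's formula gives

$$M(s)=\frac1{2\pi}\int_0^{2\pi}\ln|Q(s+ne^{it},e^{-s})|\,dt.\tag{4}$$

So $D$ is continuous and subharmonic. It vanishes for large $|s|$, because the roots of $Q(\cdot,z)$ are bounded for $|z|\le1$. For $x\ge0$ we may therefore put
$$\Omega(x)=\max_{\operatorname{Re}s\ge x}D(s)=\max_{\operatorname{Re}s=x}D(s),\qquad \ell(x)=9+\ln\big(1+\Omega(x)/n\big).$$

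We write $s_k=s+2\pi ik$. The roots attached to $s_k$ are $w_j-2\pi ik$, so

$$|Q[s_k]|\le(1+2\pi|k|/n)^ne^{M(s)}.\tag{5}$$

**Lemma 3.** *(a) If $\operatorname{Re}s\ge0$, then $D(s_k)\le n$ for some $k\in\{1,\dots,2n\}$.*

*(b) For each $x_0\ge0$ there is a harmonic function $U$ such that $D\le U\le D+n\ell(x_0)$ on $\operatorname{Re}s\ge x_0$.*

**Proof.** Let $k_j$ be an integer nearest to $\operatorname{Im}w_j/2\pi$. Then $|w_j-2\pi ik|\ge\pi|k-k_j|$ for all $k$. Hence

$$\sum_{k\notin\{k_1,\dots,k_n\}}D(s_k)\le2n\sum_{l\ge1}\ln^+\frac n{\pi l}\le n^2.\tag{6}$$

This proves (a).

For (b), let $L=\lfloor\Omega(x_0)/n\rfloor+1$, and let $\langle\cdot\rangle$ denote the mean over $k=1,\dots,Ln$. The function $A(s)=\langle\ln|Q[s_k]|\rangle$ is harmonic, and (5) gives $A\le M+n\ln(8L)$.

We claim that, for each $j$,
$$\big\langle\ln\max(n,|w_j-2\pi ik|)\big\rangle\ge\ln\max(n,|w_j|)-4 .$$
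If $|w_j|\ge4\pi Ln$, this follows from $|w_j-2\pi ik|\ge|w_j|/2$. Otherwise, the $l$-th smallest of the numbers $\max(1,\pi|k-k_j|)$ is at least $l$. The left side is then at least $\ln(Ln/e)$, and the claim follows from $\ln(4\pi e)<4$.

Summing over $j$ gives $\langle M(s_k)\rangle\ge M(s)-4n$. For $\operatorname{Re}s\ge x_0$, (6) gives
$$\langle D(s_k)\rangle\le\frac{n\Omega(x_0)+n^2}{Ln}\le2n.$$
So $A\ge M-6n$ there. Take $U=A+6n-\ln|Q[s]|$. ∎

**Proposition 1.** *For every stable $Q$ of order $n$ and $0<x\le n$,*

$$\Omega(x)\le Cn^2/x,\qquad\ell(x)\le C\ln(2n/x).\tag{7}$$

*Moreover, for $0<x<x'\le n/2$,*

$$x\,\Omega(x)\le x'\,\Omega(x')+Cnx'\ln(2n/x').\tag{8}$$

**Proof.** Let $U\ge0$ be harmonic in $\operatorname{Re}s>x_0$, and let $s,s'$ lie at distances $y\le y'$ from the boundary. Harnack's inequality bounds $U(s)$ by $U(s')$ times
$$\frac{(y+y')^2+(\operatorname{Im}(s-s'))^2}{yy'}.$$
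This factor can be replaced by $y'/y$ when $\operatorname{Im}s=\operatorname{Im}s'$. Put $\gamma(t)=\Omega(nt)/n$.

*A first bound.* Let $\operatorname{Re}s=nt$ with $0<t\le1$, and let $x_0=nt/2$. By Lemma 3(a) there is a point $s'$ with
$$\operatorname{Re}s'=x_0+n,\qquad|\operatorname{Im}(s-s')|\le4\pi n,\qquad D(s')\le n.$$
Apply Harnack's inequality to the function $U$ of Lemma 3(b). Since $\ln(1+\gamma)\le\sqrt\gamma$, we obtain
$$\gamma(t)\le\frac{324}t\Big(10+\sqrt{\gamma(t/2)}\Big).$$
The finite number $Y=\sup_{0<t\le1}t^2\gamma(t)$ thus satisfies $Y\le324(10+2\sqrt Y)$. So $\gamma(t)\le C/t^2$, which gives the bound on $\ell$ in (7).

*The improved bound.* Let $t<t'\le\min(2t,1/2)$ and $x_0=nt^2$. Harnack's inequality along horizontal lines gives
$$\gamma(t)\le\frac{t'-t^2}{t-t^2}\big(\gamma(t')+\ell(nt^2)\big),$$
and hence
$$t\gamma(t)\le\frac{t'\gamma(t')+Ct\ln(2/t)}{1-t}.$$
Now let $0<t<t_1\le1/2$, and iterate along $t_1,t_1/2,t_1/4,\dots$, ending at $t$. This yields
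$$t\gamma(t)\le e^{4t_1}\big(t_1\gamma(t_1)+Ct_1\ln(2/t_1)\big).$$
With $t_1=1/2$, and with the first bound on $[1/2,1]$, we get $t\gamma(t)\le C$ on $(0,1]$. This completes (7). Since $t_1\gamma(t_1)\le C$, the factor $e^{4t_1}$ can be absorbed into the error term, which gives (8). ∎

For $n=2$ the constant can be identified when one root of $Q(\cdot,z)$ stays close to $\mu$.

**Proposition 2.** *Consider a sequence of numbers $\mu\to0^+$ and of stable polynomials $Q$ of order $2$. Assume that, for each $x\in(0,1)$,*

$$|Q(\mu,e^{-s})|\,e^{-M(s)}\to0\quad\text{uniformly on }\operatorname{Re}s=x,\ |\operatorname{Im}s|\le\pi.\tag{9}$$

*Then $\limsup\mu\,\Omega(\mu)\le\pi^2$.*

**Proof.** Fix $0<x<x'<1$. For $|z|=e^{-x}$ let $\zeta_1,\zeta_2$ be the roots of $Q(\cdot,z)$. The quantity in (9) equals
$$\prod_j\frac{|\mu-\zeta_j|}{\max(2,|s-\zeta_j|)}.$$
We can therefore number the roots so that $\zeta_1-\mu\to0$ uniformly in $z$.

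On the whole line $\operatorname{Re}s=x$, (7) gives $|s-\zeta_2|\ge2e^{-C/x}$, and eventually $|s-\zeta_1|\ge|s-\mu|/2$. Hence
$$\left|\frac{Q(\mu,z)}{Q[s]}\right|\le2|\mu-\zeta_1|\Big(\frac1{|s-\zeta_2|}+\frac1{|s-\mu|}\Big)\to0$$
uniformly on this line. The quotient is holomorphic in $\operatorname{Re}s\ge x$ and vanishes at infinity. So its modulus is eventually at most $1/2$ throughout that half-plane.

Write $Q(s,z)=(s-\mu)(s+b(z))+Q(\mu,z)$. Then $s+b(e^{-s})$ has no zero in $\operatorname{Re}s\ge x$, and $|Q[s]|\ge\frac23|s-\mu|\,|s+b|$ there. Lemma 2, translated by $x$, gives
$$|s+b|\ge\tfrac12e^{-\pi^2/(x'-x)}\qquad\text{on }\operatorname{Re}s=x'.$$
We also have
$$Q(s+w,z)=Q[s]+w\big((s-\mu)+(s+b)\big)+w^2.$$
By (4), it follows that eventually $\Omega(x')\le\pi^2/(x'-x)+\ln(C/x')$. Now (8) yields
$$\limsup\mu\,\Omega(\mu)\le\frac{\pi^2x'}{x'-x}+Cx'\ln(C/x').$$
Let $x\to0$, and then $x'\to0$. ∎

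### 3.2. Lower bounds in Theorem 1

Let $g$ be given by (2), and put $\varepsilon=\|\theta_\mu-g\|$.

**Parts 3 and 4.** Take $s_k=\mu+2\pi ik$. We have $\hat\theta_\mu(s_0)=N$ and $\hat\theta_\mu(s_k)=0$ for $k\ne0$. Since $\deg_sP<n$,
$$\sum_{k=0}^n(-1)^k\binom nkP(s_k,e^{-\mu})=0.$$
Substitute $P(s_k,e^{-\mu})=\hat g(s_k)Q[s_k]$ and use (5). This gives
$$N|Q[\mu]|\le\varepsilon\,2^n(1+2\pi)^ne^{M(\mu)},$$
and therefore

$$\varepsilon\ge N\,15^{-n}e^{-D(\mu)}.\tag{10}$$

With (7), this is the lower bound in part 3. If $Q$ is independent of $z$, its roots lie in the left half-plane. Then $|w_j|\ge\mu$ at $s=\mu$, so $D(\mu)\le n\ln(n/\mu)$. This proves part 4.

**Part 2.** It suffices to consider sequences with $\mu\to0$ and $\varepsilon\to0$. Let $\operatorname{Re}s=x\in(0,1)$, $|\operatorname{Im}s|\le\pi$ and $z=e^{-s}$. The polynomial
$$F(\zeta)=(\zeta-\mu)P(\zeta,z)-\big(1-(e^\mu z)^N\big)Q(\zeta,z)$$
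has degree at most $2$. By (5), $|F(s_k)|\le C\varepsilon e^{M(s)}$ for $k=-1,0,1$. Lagrange interpolation gives a bound of the same form for
$$|F(\mu)|=|1-(e^\mu z)^N|\,|Q(\mu,z)|.$$
The first factor is at least $1-e^{-x/2}$ once $\mu<x/2$. So (9) holds. Proposition 2 and (10) give $\varepsilon\ge\exp(-(\pi^2+o(1))/\mu)$.

**Part 1.** Here $Q=s+b(z)$. There is a real $\omega$ such that $z=e^{-i\omega}$ and $\beta=b(z)+\mu$ satisfy
$$|\beta|\ge r:=|i\omega-\mu|.$$
Otherwise Rouché's theorem would give $Q[s]$ a zero in the right half-plane, as $s-\mu$ has.

For $f\in\mathscr L_1$ and $0<\tau<1$ put $f_z(\tau)=\sum_kz^kf(k+\tau)$. Then $\|f_z\|_{\mathscr L_1(0,1)}\le\|f\|$. The delay equation for $g$ gives $g_z'=-b(z)g_z$, while
$$(\theta_\mu)_z(\tau)=\frac{1-(e^\mu z)^N}{1-e^\mu z}\,e^{\mu\tau}.$$
Consequently
$$\varepsilon\ge\frac{e^{\mu N}-1}{e^\mu\min(r,2)}\ \inf_{a\in\mathbb C}\int_0^1|1-ae^{-\beta\tau}|\,d\tau .$$
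With $\psi=\tau(1-\tau)$ we have
$$\int_0^1(1-ae^{-\beta\tau})(\psi'-\beta\psi)\,d\tau=-\beta/6.$$
The infimum is thus at least $|\beta|/(6(1+|\beta|/4))\ge\min(r,2)/9$. Hence
$$\varepsilon\ge\frac{e^{\mu N}-1}{9e}\ge\frac{\mu\|\theta_\mu\|}{25}.\qquad∎$$

## 4. Constructive approximation

In Sections 4.1 and 4.2, the kernels $\theta_\mu$ and $\theta_\nu$ are supported on $[0,1]$. Both constructions start from a function that has no zero in the right half-plane but behaves like $e^{-m/s}$ near the origin. It is exponentially small near the unstable pole, and this allows an exponentially small correction to remove the pole.

### 4.1. Two integrators

The exponent $K$ in the next lemma is needed only in Section 5.

**Lemma 4.** *Let $0<\kappa<\pi^2$. For all small enough $\mu$ the following hold.*

*(a) Some $g\in\mathscr R_2(1)$ with real coefficients satisfies $\|\theta_\mu-g\|\le e^{-\kappa/\mu}$.*

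*(b) For each integer $0\le K\le\kappa/\mu^2$, there is a real stable $Q$ of order $2$ such that $Q(\mu,z)$ is a constant multiple of $z^K$.*

**Proof.** Choose $\alpha\in(0,1/2]$ so small that
$$m=\frac{\pi^2}{1+\alpha}\qquad\text{and}\qquad\kappa'=\frac m{1+2\alpha}$$
satisfy $\kappa'>(1+\alpha)\kappa$. Constants in this proof may depend on $\alpha$.

*Step 1: a first-order factor.* The map $\tilde z=z/(1+\alpha(1-z))$ sends the closed unit disc, with the point $1$ removed, into the open disc. We can write $\Lambda(\tilde z)=ze^{-B(z)}$, where $B$ is holomorphic near that set and real on $(-1,1)$. Put $R_0(s)=s+B(e^{-s})$. Since $e^{-R_0}=\Lambda(\tilde z)\ne1$, the function $R_0$ has no zero in $\operatorname{Re}s>0$.

Near $s=0$ we have $\tilde z=e^{-\sigma}$ with $\sigma=s+\ln(1+\alpha(1-e^{-s}))$, and
$$\frac{\pi^2}\sigma=\frac ms+\frac{m\alpha}2+O(s).$$
So $p=e^{-\pi^2/\sigma}$ satisfies $|p|\le e^{-m\alpha/4}|e^{-m/s}|$ for small $|s|$. By (3), $R_0=-\ln(1-\Lambda(p))$. The branch is the one vanishing at $p=0$, because both sides are real for $s>0$. It follows that $B$ is bounded in the unit disc and that

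$$|R_0(s)|\le C|e^{-m/s}|\qquad\text{for }\operatorname{Re}s>0\text{ and }|s|\text{ small}.\tag{11}$$

Let
$$R(s)=R_0(s+2\alpha\mu)=s+b(z),\qquad\Pi=\{\operatorname{Re}s\ge-\alpha\mu\}.$$
Then $R$ has no zero in $\Pi$. The function $b$ is holomorphic in $|z|<e^{2\alpha\mu}$, and $|b|\le C$.

*Step 2: definition of $P$ and $Q$.* Let $\chi(w)=(1-e^{-w})/w$, so that $\hat\theta_\mu=\chi(s-\mu)$. The derivative $\chi'$ is bounded on each half-plane $\operatorname{Re}w\ge-C$. Put
$$W(z)=1-e^\mu z,\qquad\Sigma(z)=1-ze^{-b(z)},\qquad T(z)=\chi(-\mu-b(z)).$$
For $z=e^{-s}$ and $s\in\Pi$, we have
$$W=(s-\mu)\hat\theta_\mu,\qquad\Sigma=R\,\chi(R),\qquad T-\hat\theta_\mu=R\,\Delta,$$
where $\Delta=-\int_0^1\chi'(s-\mu-tR)\,dt$ satisfies $|\Delta|\le C$.

With $q=e^{-\mu}$, define
$$\eta_0=\frac{2\mu\Sigma(q)}{T(q)},\qquad\eta(z)=\eta_0(z/q)^K,\qquad\beta(z)=\frac{2\mu\Sigma-\eta T}W .$$
By (11), $T(q)=\chi(-R(\mu))\to1$ and $|\eta_0|\le C\mu e^{-\kappa'/\mu}$. The restriction on $K$ then gives $\sup_\Pi|\eta|=o(\mu)$, uniformly in $K$. The choice of $\eta_0$ makes $\beta$ holomorphic at $q$. Set
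$$Q=(s-\mu)\big(s+b(z)+\beta(z)\big)+\eta(z),\qquad P=W(z)\big(s+b(z)\big)+2\mu\Sigma(z).$$
Then $Q(\mu,z)=\eta(z)$, and for $z=e^{-s}$,

$$\hat\theta_\mu Q=P-\eta R\Delta .\tag{12}$$

*Step 3: stability.* From (12),

$$\frac{Q[s]}{(s+\mu)R}-1=\frac{s-\mu}{s+\mu}\cdot\frac{2\mu\big(\chi(R)-\chi(s-\mu)\big)-\eta\Delta}{W}.\tag{13}$$

Let $s\in\partial\Pi$, and let $d$ be the distance from $\operatorname{Im}s$ to $2\pi\mathbb Z$. The first factor on the right has modulus at most $3$. Moreover,
$$|W|\ge c(\mu+d),\qquad|\chi(R)-\chi(s-\mu)|\le C|b+\mu|.$$

If $d\ge\mu^{2/3}$, then $\mu|b+\mu|/|W|\le C\mu^{1/3}$.

If $d\le\mu^{2/3}$, periodicity gives $b=R(s')-s'$ with $s'=-\alpha\mu\pm id$. By (11),
$$|R(s')|\le C\exp\Big(-\frac{m\alpha\mu}{\alpha^2\mu^2+d^2}\Big)\le C\exp(-c\mu^{-1/3}).$$
Hence $|b+\mu|\le C\mu^{2/3}$ in this case.

So (13) tends to $0$ uniformly on $\partial\Pi$ as $\mu\to0$. Its left side is holomorphic on $\Pi$ and vanishes at infinity. For small $\mu$, the maximum principle gives

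$$|Q[s]|\ge\tfrac12|s+\mu|\,|R(s)|>0\qquad(s\in\Pi).\tag{14}$$

Lemma 1 now proves (b), since truncation beyond degree $K$ preserves $Q(\mu,z)$.

*Step 4: the error.* Take $K=0$. By (12) and (14), the error $e$, whose transform is $P/Q-\hat\theta_\mu$, satisfies $|\hat e(s)|\le C|\eta_0|/|s+\mu|$ on $\Pi$. The Paley–Wiener theorem gives
$$\|e^{\alpha\mu t}e(t)\|_2\le C|\eta_0|\mu^{-1/2}.$$
By the Cauchy–Schwarz inequality, $\|e\|\le C|\eta_0|/\mu\le Ce^{-\kappa'/\mu}$. Since $\kappa'>\kappa$, Lemma 1 gives (a). ∎

### 4.2. Many integrators

For large $n$ we replace the modular function by $e^{-m/s}$ itself, with $m$ of order $n^2$. Let $r\ge4$ and $m=r^2/16$. Let $\mathsf S$ be the isometry of $\mathscr L_2(\mathbb R_+)$ that multiplies Laplace transforms by $S(s)=e^{-m/s}$. Let $\mathscr M$ be the orthogonal complement of its range. Let $\mathscr V$ be the space of functions in $\mathscr L_2(\mathbb R_+)$ that are polynomials of degree less than $r$ on each interval $[k,k+1)$.

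We have $1-S=\hat\varkappa$, where $\varkappa(t)=\sqrt{m/t}\,J_1(2\sqrt{mt})$ and $|\varkappa|\le m$. Thus $\mathsf S^*f(t)=f(t)-\int_0^\infty\varkappa(\tau)f(t+\tau)\,d\tau$, and

$$\|\mathsf S^*f\|_1\le\int_0^\infty(1+mt)|f(t)|\,dt\le m\,\|(1+t)^2f\|_2 .\tag{15}$$

The map $\hat f(s)\mapsto s^{-1}\hat f(1/s)$ is unitary and turns $\mathsf S$ into the delay by $m$. So $\mathscr M$ consists of the functions

$$f(t)=\int_0^m\varphi(\xi)J_0(2\sqrt{\xi t})\,d\xi,\qquad\hat f(s)=\frac1s\int_0^m\varphi(\xi)e^{-\xi/s}\,d\xi,\tag{16}$$

with $\varphi\in\mathscr L_2(0,m)$ and $\|f\|_2=\|\varphi\|_2$.

**Lemma 5.** *Every $f\in\mathscr L_2(\mathbb R_+)$ can be written $f=v+\mathsf Sg$, with $v\in\mathscr V$ and*
$$\|g\|_1\le\|\mathsf S^*f\|_1+Cm2^{-r}\|f\|_2.$$
*If $f$ is real, so are $v$ and $g$.*

**Proof.** First let $f\in\mathscr M$. By (16), $f'$ lies in $\mathscr M$ and corresponds to $-\int_\xi^m\varphi$. Young's inequality gives
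$$\|f^{(j)}\|_2\le\frac{m^j}{j!}\|f\|_2.$$
Differentiating (16) four times gives
$$t^2f^{(4)}(t)=\int_0^m\xi^2\varphi(\xi)J_4(2\sqrt{\xi t})\,d\xi.$$
The Hankel transform with kernel $J_4(2\sqrt{\xi t})$ is unitary on $\mathscr L_2(\mathbb R_+)$ [15, Ch. VIII]. Hence $\|t^2f^{(4)}\|_2\le m^2\|f\|_2$. Applied to $f^{(r-4)}$, this gives
$$\|t^2f^{(r)}\|_2\le\frac{m^{r-2}}{(r-4)!}\|f\|_2\le256\,\frac{m^r}{r!}\|f\|_2.$$

On each interval $[k,k+1)$, let $\mathsf Rf$ be $f$ minus its Taylor polynomial of degree $r-1$ at $k$. The $\mathscr L_2$ norm of $\mathsf Rf$ on that interval is at most $1/r!$ times that of $f^{(r)}$. Since $m^r/(r!)^2\le(e^2/16)^r\le2^{-r}$, we obtain

$$\|\mathsf Rf\|_2\le2^{-r}\|f\|_2,\qquad\|(1+t)^2\mathsf Rf\|_2\le C2^{-r}\|f\|_2\qquad(f\in\mathscr M).\tag{17}$$

Now let $f$ be arbitrary, and let $\mathsf P$ be the orthogonal projection onto $\mathscr M$. By (17), the equation $f_1-\mathsf P\mathsf Rf_1=\mathsf Pf$ has a solution $f_1\in\mathscr M$ with $\|f_1\|_2\le2\|f\|_2$. The function $v=f_1-\mathsf Rf_1$ lies in $\mathscr V$, and $\mathsf P(f-v)=0$. So $f-v=\mathsf Sg$, where
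$$g=\mathsf S^*(f-v)=\mathsf S^*f+\mathsf S^*\mathsf Rf_1.$$
Apply (15) and (17). All the operators involved preserve real functions. ∎

**Lemma 6.** *There is an absolute $n_0$ such that, for $n\ge n_0$ and $0<\mu\le1$, some $g\in\mathscr R_n(1)$ with real coefficients satisfies $\|\theta_\mu-g\|\le Ce^{-cn^2/\mu}$.*

**Proof.** Let $r=n-1$, $\nu=2\mu$ and $\eta=2\nu e^{-m/\nu}$. Define $f\in\mathscr M$ by (16) with $\varphi(\xi)=2e^{-(m-\xi)/\nu}-1$. Then $\|f\|_2\le\sqrt m$, and direct integration gives
$$(s-\nu)(1+\hat f)+\eta=(s+\nu)S.$$
By Lemma 5 and (15), we can write
$$f=v_1+\mathsf Sg_1,\qquad\theta_\nu=v_2+\mathsf Sg_2,$$
with $\|g_1\|_1\le Cm^{3/2}2^{-r}$ and $\|g_2\|_1\le Cm$. Choose $n_0$ so that $\|g_1\|_1\le1/6$ for $n\ge n_0$.

For $v\in\mathscr V$, the function $s^r\hat v(s)$ is a polynomial of degree less than $r$ in $s$ whose coefficients are power series in $z$. The terms of these series are the jumps of $v,v',\dots,v^{(r-1)}$ at the integers. These jumps are bounded, so the series converge for $|z|<1$. Put
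$$Q=s^r\big[(s-\nu)(1+\hat v_1)+\eta\big],\qquad P=s^r\big[(1-e^\nu z)(1+\hat v_1)+\eta\hat v_2\big].$$
Then $Q$ is monic of degree $n$ in $s$, and $\deg_sP<n$. For $\operatorname{Re}s>0$,
$$Q[s]=s^rS(s)\,(s+\nu)\Big(1-\frac{s-\nu}{s+\nu}\,\hat g_1\Big),\qquad P[s]-\hat\theta_\nu Q[s]=-\eta\,s^rS(s)\,\hat g_2 .$$
In $\hat{\mathscr A}$, the norm of $(s-\nu)/(s+\nu)$ is $3$ and that of $1/(s+\nu)$ is $1/\nu$. So $Q[s]\ne0$ for $\operatorname{Re}s>0$, and the norm of $P/Q-\hat\theta_\nu$ is at most
$$\frac{2\eta}\nu\|g_2\|_1\le Cme^{-m/(2\mu)}\le Ce^{-m/(4\mu)}.$$

Finally, replace $s$ by $s+\mu$, which multiplies all kernels by $e^{-\mu t}$. This turns $\theta_\nu$ into $\theta_\mu$ and does not increase the error. The denominator now has no zero in $\operatorname{Re}s\ge0$, and the coefficients are holomorphic in $|z|<e^\mu$. Lemma 1 completes the proof. ∎

### 4.3. Upper bounds in Theorem 1 and general distributed delays

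**End of the proof of Theorem 1.** For part 1, approximate $e^{\mu t}$ on each interval $[k,k+1)$, $0\le k<N$, by its value at the midpoint. The error is $\tanh(\mu/4)\|\theta_\mu\|\le\mu\|\theta_\mu\|/4$. Multiplying this step function by $e^{-at}$, $a>0$, gives an element of $\mathscr R_1(1)$. Let $a\to0$.

For parts 2 and 3, the transform of the kernel on $[0,N]$ is that of the kernel on $[0,1]$ multiplied by $\sum_{k<N}(e^\mu z)^k$. The norm of this polynomial is at most the norm of the kernel on $[0,N]$. Multiplying $P$ by it, we obtain part 2 from Lemma 4(a), and part 3 for $n\ge n_0$ from Lemma 6.

For $2\le n<n_0$, use $E_n\le E_2$. For small $\mu$, apply Lemma 4(a) with $\kappa=1$. For the remaining $\mu\le1$, the bound $E_2\le\|\theta_\mu\|$ is enough. ∎

The order $n^2/h$ of the exponent is not special to elementary kernels.

**Corollary 1.** *Let $f(t)=\sum_ip_i(t)e^{\lambda_it}$ on $[0,\vartheta]$ and $f=0$ elsewhere. Here the sum is finite, the $\lambda_i\in\mathbb C$ are distinct, the $p_i$ are nonzero polynomials, and $\operatorname{Re}\lambda_1>0$. Put $\rho=\sum_i(1+\deg p_i)$. There are $c,C,h_0>0$, depending on $f$, such that*
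$$e^{-Cn^2/h}\le E_n(f,h)\le e^{-cn^2/h}\qquad\text{for }n\ge2\rho\text{ and }h=\vartheta/N\le h_0.$$

**Proof.** *Upper bound.* For $\operatorname{Re}\zeta\ge0$, multiplication by $e^{-\zeta t}$ is a contraction that preserves $\mathscr R_n(h)$. Apply Theorem 1 with $\lambda=1+\max_i\operatorname{Re}\lambda_i$. It follows that every $\theta_{\lambda'}$ with $\operatorname{Re}\lambda'\le\lambda$ can be approximated at order $\lfloor n/\rho\rfloor$ with error at most $\varepsilon=Ce^{-cn^2/h}$.

In $f$, replace each $t^k$ by $((e^{\tau t}-1)/\tau)^k$, where $0<\tau\le1/\rho$. This changes $f$ by $O(\tau)$. The result is a combination of at most $\rho$ such kernels $\theta_{\lambda'}$, with coefficients $O(\tau^{-\rho})$. Approximate them in parallel and take $\tau=\varepsilon^{1/(\rho+1)}$.

*Lower bound.* Take $h$ as the unit of time and put $\mu=h\lambda_1$. Then $\hat f=(A(s)-z^NB(s))/d(s)$, where $d$ is monic of degree $\rho$ with roots $h\lambda_i$, and $\deg A,\deg B<\rho$. We have $|A(\mu)|=ch^{\rho-1}$. Since $\hat f$ is entire, $B(\mu)=e^{\mu N}A(\mu)$.

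Fix $a=\min(\operatorname{Re}\lambda_1/2,1/\vartheta)$, and let $|s-\mu|=ah$. For an approximant $P/Q$ with error $\varepsilon$, consider
$$F(\zeta)=d(\zeta)P(\zeta,z)-\big(A(\zeta)-z^NB(\zeta)\big)Q(\zeta,z).$$
Its degree is less than $n+\rho$. By (5), $|F(s_k)|\le C^n\varepsilon e^{M(s)}$ for $0\le k<n+\rho$. The Lagrange basis polynomials of these nodes are at most $(n+\rho)2^{n+\rho}$ in modulus at $\mu$. Also,
$$F(\mu)=-A(\mu)\big(1-e^{-N(s-\mu)}\big)Q(\mu,z),$$
and the middle factor is bounded away from $0$ on the circle. Therefore
$$|Q(\mu,e^{-s})|\le C^nh^{1-\rho}\varepsilon\,e^{M(s)}\qquad(|s-\mu|=ah).$$

Take $U$ from Lemma 3(b) with $x_0=\operatorname{Re}\mu/2$. The subharmonic function $\ln|Q(\mu,e^{-s})/Q[s]|-U(s)$ is at most $\ln(C^nh^{1-\rho}\varepsilon)$ on the circle. At the centre it equals $-U(\mu)$, which is at least $-Cn^2/h$ by (7). The lower bound follows. ∎

The accuracy in Theorem 1 comes with a sensitivity that no design in this class avoids. By (10), any approximant with error $\varepsilon$ in normalized units has $|Q[\mu]|\le15^n(\varepsilon/N)\,e^{M(\mu)}$. Subtracting the constant $Q[\mu]$ from $Q$ makes it unstable. Exponential accuracy therefore requires coefficients that are exponentially precise relative to the size $e^{M(\mu)}$ of the polynomial.

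## 5. Application to control of time-delay systems

Consider the plant $e^{-\vartheta s}/(s-\lambda)$, with $\lambda>0$ and $\vartheta=Nh$. A *compensator of order $n$ and step $h$* is a fraction $P_c/Q_c$ of polynomials in $s$ and $z=e^{-hs}$, where $Q_c$ is monic of degree $n$ in $s$ and $\deg_sP_c\le n$. It stabilizes the plant if
$$Q=(s-\lambda)Q_c+z^NP_c$$
is stable of order $n+1$. If a delay $Nh$ can be stabilized, so can every smaller multiple of $h$, by multiplying $P_c$ by a power of $z$. Let $\vartheta_n(h)$ be the supremum of the multiples of $h$ that can be stabilized at order $n$.

**Theorem 2.** *As $\lambda h\to0$,*
$$\vartheta_1(h)=\frac{\pi^2+o(1)}{\lambda^2h}.$$
*There is also an absolute $\mu_0>0$ such that, for all $n\ge1$ and $\lambda h\le\mu_0$,*
$$\frac{cn^2}{\lambda^2h}\le\vartheta_n(h)\le\frac{Cn^2}{\lambda^2h}.$$
*The lower bounds are reached by compensators with real coefficients.*

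**Proof.** Take $h=1$ and $\mu\le1$. The statements then concern $N\mu^2$.

*Existence.* For $n=1$, apply Lemma 4(b) with $K=N$, and divide the resulting $Q$ by $s-\mu$. The quotient is $Q_c$, and the remainder is $z^NP_c$ with $P_c$ constant. So every $N\le\kappa/\mu^2$ can be stabilized, for any fixed $\kappa<\pi^2$ and small $\mu$.

For $n\ge2$ we use a small-gain argument, as in [1, Section 5]. Let $P_a/Q_a=\hat\theta_\mu+\hat e$ be an approximant of order $n$ of the kernel on $[0,N]$. Take
$$Q_c=Q_a+2\mu P_a,\qquad P_c=2\mu e^{\mu N}Q_a.$$
Then
$$Q[s]=Q_a[s]\big(s+\mu+2\mu(s-\mu)\hat e(s)\big),$$
which has no zero in $\operatorname{Re}s\ge0$ if $2\mu\|e\|<1$. By Theorem 1, we can achieve $2\mu\|e\|\le C\exp(\mu N-cn^2/\mu)$. This is less than $1$ when $N\le cn^2/(2\mu^2)$ and $\mu\le\mu_0$.

*Necessity.* Let $Q$ be a stable closed-loop polynomial, of order $n'=n+1$. Then $Q(\mu,z)=z^NP_c(\mu,z)$. From the definition of $M$,
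$$|Q(\mu,e^{-s})|\le e^{M(s)}(1+|s-\mu|)^{n'}\le e^{M(s)}|2(s+1)|^{n'}\qquad(\operatorname{Re}s\ge0).$$
Fix $x_0\in(0,1]$ and take $U$ from Lemma 3(b). The function
$$\ln|P_c(\mu,e^{-s})|-\ln|Q[s]|-U(s)-n'\ln|2(s+1)|$$
is subharmonic in $\operatorname{Re}s>x_0$. It is at most $Nx_0$ on the boundary and tends to $-\infty$ at infinity. So it is at most $Nx_0$ throughout. Using $U\le D+n'\ell(x_0)$, we obtain

$$|Q(\mu,e^{-s})|\,e^{-M(s)}\le|2(s+1)|^{n'}\exp\big(n'\ell(x_0)-N(\operatorname{Re}s-x_0)\big).\tag{18}$$

Take $s=\mu$ and $x_0=\mu^2/2$. The left side is then $e^{-D(\mu)}$, so (7) gives

$$N\mu(1-\mu/2)\le\Omega(\mu)+Cn'\ln(2n'/\mu).\tag{19}$$

A second use of (7) yields $N\mu^2\le Cn^2$.

Finally, let $n=1$, $\mu\to0$ and $N\to\infty$. With $x_0=x/2$, (18) shows that (9) holds. Proposition 2 and (19) then give $\limsup N\mu^2\le\pi^2$. ∎

In other words, as $\lambda\vartheta\to\infty$, one integrator suffices to stabilize the plant if the delay is divided into $(1+o(1))(\lambda\vartheta/\pi)^2$ steps, and no asymptotically coarser division works. The compensator can be taken of the form
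$$\dot u(t)=-\sum_kb_ku(t-kh)-\eta\,y(t).$$
This is the structure of the filtered predictors of [4, 5]. The difference is that the weights $b_k$ come from the modular function instead of a quadrature rule, and they may reach beyond the delay $\vartheta$.

## 6. Conclusion

Allowing pointwise delays in feedback changes the approximation of an unstable distributed delay from algebraic to exponential in $1/h$. For an elementary kernel this happens exactly when there are at least two integrators. The optimal exponent is of order $n^2/(\lambda h)$, with the constant $\pi^2$ for $n=2$. The same quantities govern the longest input delay that a compensator of given order and step can stabilize.

We have not determined the constant for $n\ge3$, nor its behaviour as $n\to\infty$. The number of taps was left free, and the optimal error under a bound on that number or on the gains remains open.
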